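# Deciding Abductive Equivalence in $\mathcal{EL}$ via Chains of Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** TBox abduction looks for axioms whose addition makes an ontology entail an observation. Two ontologies are interchangeable for this task if every observation has the same hypotheses in both, where hypotheses and observations use only a given signature $\Sigma$ and fresh names. This relation is also known as strong inseparability, and it underlies the definitions of modules and of safe imports. Its complexity in the description logic $\mathcal{EL}$ was posed as an open problem in 2012. We show that it is decidable, although it quantifies over all $\mathcal{EL}$ TBoxes. It is ExpTime-complete for general $\mathcal{EL}$ TBoxes and for terminologies, PSpace-complete for acyclic terminologies, and coNP-complete if $\Sigma$ contains no roles. The same bounds hold when the observations are conjunctive queries over ABoxes. The proof shows that any difference between two TBoxes is exposed by quadratically many connections between subsumers and subsumees.

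## 1 Introduction

Biomedical ontologies in the description logic $\mathcal{EL}$ are large, and they change over time. Reasoning services are therefore often run on a module of an ontology, and users need to know whether two versions behave alike. For subsumption, the relevant notion is $\Sigma$-*inseparability*: two TBoxes entail the same concept inclusions (CIs) over a signature $\Sigma$. In $\mathcal{EL}$, this is ExpTime-complete for general TBoxes [13] and decidable in polynomial time for terminologies [8].

*TBox abduction* needs more. Given a TBox $\mathcal T$ and a CI $\alpha$, the *observation*, it asks for a *hypothesis* $\mathcal H$ with $\mathcal T\cup\mathcal H\models\alpha$. Haifani, Koopmann, Tourret and Weidenbach [6] compute hypotheses that connect a subsumer of the left-hand side of $\alpha$ to a subsumee of its right-hand side. They first replace $\mathcal T$ by a module that preserves these particular hypotheses. Their hypotheses are *flat*, i.e., free of roles, and they name role restrictions and query observations as future work. This raises a general question: when can one TBox replace another without changing the hypotheses of any observation?

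To see that inseparability is not enough, consider
$$\mathcal T_{\mathrm m}=\{\ \mathsf{Myocarditis}\sqsubseteq\exists\mathsf{site}.\mathsf{Myocardium},\quad \mathsf{Cardiopathy}\equiv\exists\mathsf{site}.\mathsf{HeartPart}\ \},$$
and let $\Sigma$ consist of its four concept names. Over $\Sigma$, this TBox entails only tautologies, so it is inseparable from the empty TBox. Yet the hypothesis $\{\mathsf{Myocardium}\sqsubseteq\mathsf{HeartPart}\}$ explains $\mathsf{Myocarditis}\sqsubseteq\mathsf{Cardiopathy}$ with $\mathcal T_{\mathrm m}$ and not without it.

This is the known failure of the *replacement property* [9,2]. It is repaired by requiring inseparability after the addition of every TBox $\mathcal H$. The result is called *strong inseparability*. We call it *abductive equivalence*, since it says that all observations have the same hypotheses. Konev, Ludwig, Walther and Wolter [8] describe finding its complexity, and algorithms for it, as "an important open research problem" for $\mathcal{EL}$ and $\mathcal{ELH}^r$ terminologies. We solve this problem for $\mathcal{EL}$, including general TBoxes.

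| $\mathcal{EL}$ input | Inseparability [8,13] | Abductive equivalence |
|---|---|---|
| acyclic terminologies | in P | PSpace-complete |
| terminologies | in P | ExpTime-complete |
| general TBoxes | ExpTime-complete | ExpTime-complete |

If $\Sigma$ contains only concept names, as in [6], the problem is coNP-complete in all three cases.

The difficulty is that $\mathcal H$ is unknown, may be cyclic, and also acts on the anonymous elements that the two TBoxes create. We proceed in two steps. First, we replace an arbitrary distinguishing hypothesis by a short *chain of connections* (Sect. 3). The concepts in a chain may still be arbitrarily deep, and its CIs may trigger one another recursively. Second, we summarize this interaction in a polynomial-size *frame*, after which the concepts can be chosen independently (Sect. 4). We then prove matching lower bounds (Sect. 5) and treat conjunctive queries (Sect. 6).

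The relation we study is the one that defines *modules* and *safety* for a signature in the work of Cuenca Grau et al. [4]. They prove undecidability for expressive logics and introduce locality as an approximation. Our results make both notions decidable in $\mathcal{EL}$. Model-theoretic inseparability has the replacement property too, but is undecidable in $\mathcal{EL}$ [13]. Strong inseparability has been studied for DL-Lite [10], and in $\mathcal{ALC}$ the replacement property is obtained by adding the universal role [9,2]. That argument turns $\mathcal H$ into a concept and needs negation. Equivalence of abductive theories was studied outside description logics by Inoue and Sakama [7]. Ontology fitting [5] also searches for an unknown TBox, but against finitely many given examples. To our knowledge, even the decidability of our problem was open.

We borrow several ideas. Connections and the duplication of concept names come from [6]. The last link of a chain resembles the witnesses for ordinary inseparability in [13,8]. Our model construction reflects the closure of $\mathcal{EL}$ TBoxes under products [12]. Structures made of all types are used for ABox abduction in [11], and our ranks are in the spirit of the signatures of Streett and Emerson [14].

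## 2 Preliminaries

$\mathcal{EL}$ *concepts* are built from concept names $A$ and role names $r$ by the rule $C::=\top\mid A\mid C\sqcap C\mid\exists r.C$, with the usual semantics. We view a concept as a conjunction of names and existential restrictions, its *conjuncts*. Its *depth* is the nesting depth of $\exists$. A *TBox* is a finite set of CIs $C\sqsubseteq D$, and $C\equiv D$ abbreviates two CIs. Entailment of CIs is decidable in polynomial time, and every non-entailment has a finite countermodel [1].

A *terminology* consists of axioms $A\equiv C$ and $A\sqsubseteq C$, at most one for each name $A$. It is *acyclic* if no name depends on itself through these axioms. A *signature* $\Sigma$ is a finite set of concept and role names, and a $\Sigma$-*concept* uses only those names.

**Definition 1.** Let $\mathcal T,\mathcal U$ be TBoxes and $\Sigma$ a signature. A name is *hidden* if it occurs in $\mathcal T\cup\mathcal U$ but not in $\Sigma$. All other names are *visible*. We write $\mathcal T\preceq_\Sigma\mathcal U$ if
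$$\mathcal T\cup\mathcal H\models\alpha\quad\text{implies}\quad\mathcal U\cup\mathcal H\models\alpha$$
for all $\mathcal{EL}$ TBoxes $\mathcal H$ and CIs $\alpha$ over visible names. The TBoxes are *abductively equivalent* for $\Sigma$ if $\mathcal T\preceq_\Sigma\mathcal U$ and $\mathcal U\preceq_\Sigma\mathcal T$.

We impose no minimality condition on hypotheses. In the terms of [4], a subset $\mathcal U\subseteq\mathcal T$ is a $\Sigma$-*module* with respect to $\mathcal{EL}$ iff $\mathcal T\preceq_\Sigma\mathcal U$, and $\mathcal T$ is *safe* for $\Sigma$ iff $\mathcal T\preceq_\Sigma\emptyset$.

**Theorem 2.** *Deciding $\mathcal T\preceq_\Sigma\mathcal U$, and deciding abductive equivalence, are*

1. *ExpTime-complete for $\mathcal{EL}$ TBoxes and for $\mathcal{EL}$ terminologies;*
2. *PSpace-complete for acyclic $\mathcal{EL}$ terminologies;*
3. *coNP-complete for each of these classes if $\Sigma$ contains no role names.*

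*The lower bounds hold even if $\mathcal T$ extends $\mathcal U$ by one CI between concept names.*

A TBox is in *normal form* if its CIs have the forms
$$A_1\sqcap\dots\sqcap A_m\sqsubseteq B\ \ (m\ge0),\qquad\exists r.A\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,$$
where $A,A_i,B$ are concept names. Let $N_{\mathcal T}$ be the set of concept names in $\mathcal T$ or $\Sigma$. A TBox $\mathcal T$ in normal form is *layered* if there is a function $\mathrm{lv}:N_{\mathcal T}\to\{0,\dots,|N_{\mathcal T}|-1\}$ such that

- $\mathrm{lv}(A_i)\le\mathrm{lv}(B)$ for all $A_1\sqcap\dots\sqcap A_m\sqsubseteq B$ in $\mathcal T$ with $B\notin\Sigma$,
- $\mathrm{lv}(A)<\mathrm{lv}(B)$ for all $\exists r.A\sqsubseteq B$ in $\mathcal T$ with $B\notin\Sigma$, and
- $\mathrm{lv}(A)=0$ for all $A\sqsubseteq\exists r.B$ in $\mathcal T$.

Call $\mathcal T'$ a *variant* of $\mathcal T$ if each model of one becomes a model of the other by reinterpreting names of $\mathcal T\cup\mathcal T'$ outside $\Sigma$. Passing to variants does not affect $\preceq_\Sigma$, because the names of $\mathcal H$ and $\alpha$ outside $\Sigma$ can be renamed apart. The following is proved in App. A.1.

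**Lemma 3.** *Every TBox has a variant in normal form, and every acyclic terminology has a layered variant. Both are computable in polynomial time.*

In Sects. 3 and 4, $\mathcal T$ and $\mathcal U$ are in normal form.

## 3 Chains of Connections

Suppose $\mathcal T\models B\sqsubseteq C$ and $\mathcal T\models B\sqcap D\sqsubseteq A$. The CI $C\sqsubseteq D$ then links the subsumer $B\sqcap C$ of $B$ to the subsumee $B\sqcap D$ of $A$, and so explains $B\sqsubseteq A$. This is a connection as in [6], without the conditions on shape and minimality. Once $B\sqsubseteq A$ is available, it may enable further connections.

**Definition 4 (Chain).** A *skeleton* consists of CIs $B_1\sqsubseteq A_1,\dots,B_k\sqsubseteq A_k$ between names in $N_{\mathcal T}$, where $0\le k\le|N_{\mathcal T}|^2$, and a name $B_*\in N_{\mathcal T}$. Put
$$\mathcal T_i=\mathcal T\cup\{B_j\sqsubseteq A_j\mid j<i\},\qquad\mathcal T_*=\mathcal T\cup\{B_j\sqsubseteq A_j\mid j\le k\}.$$
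A *chain* is a skeleton with $\Sigma$-concepts $C_i,D_i$ for $i\in\{1,\dots,k,*\}$ such that

1. $\mathcal T_i\models B_i\sqsubseteq C_i$ for all $i\in\{1,\dots,k,*\}$;
2. $\mathcal T_i\models B_i\sqcap D_i\sqsubseteq A_i$ for $1\le i\le k$, and $\mathcal T_*\models D_*\sqsubseteq B_*$.

The chain is *separating* if
$$\mathcal U\cup\{C_i\sqsubseteq D_i\mid1\le i\le k\}\not\models D_*\sqsubseteq C_*.\tag{S}$$

**Example 5.** For $\mathcal T_{\mathrm m}$ and $\mathcal U=\emptyset$, there is a separating chain with $k=1$. Take $B_1=C_1=\mathsf{Myocardium}$, $A_1=D_1=\mathsf{HeartPart}$, $D_*=\mathsf{Myocarditis}$ and $B_*=C_*=\mathsf{Cardiopathy}$.

**Theorem 6.** *We have $\mathcal T\not\preceq_\Sigma\mathcal U$ iff there is a separating chain. If $\mathcal T$ is layered, the concepts $D_1,\dots,D_k,D_*$ can be chosen of depth at most $|N_{\mathcal T}|$.*

The proof is in App. B. It starts from a finite model $\mathcal I$ of $\mathcal U\cup\mathcal H$ that violates $\alpha$, and adds to $\mathcal T$ all inclusions between names that are explained by connections true in $\mathcal I$. If no final link $D_*\sqsubseteq C_*$ then fails in $\mathcal I$, we can build a model of $\mathcal T$ that satisfies exactly the same visible CIs as $\mathcal I$.

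Thus fresh names never help to distinguish two TBoxes, and $|N_{\mathcal T}|^2$ CIs always suffice.

**Corollary 7.** *If $\Sigma$ contains no role names, deciding $\mathcal T\preceq_\Sigma\mathcal U$ is in coNP.*

*Proof.* The $\Sigma$-concepts are conjunctions of names. So a separating chain can be guessed and verified in polynomial time. ∎

## 4 Finding Separating Chains using Frames

There are exponentially many skeletons, so we fix one and look for its concepts.

**Subsumers.** Let $\mathcal G_i$ be the interpretation with domain $N_{\mathcal T}$ given by
$$B\in A^{\mathcal G_i}\iff\mathcal T_i\models B\sqsubseteq A,\qquad(B,B')\in r^{\mathcal G_i}\iff\mathcal T_i\models B\sqsubseteq\exists r.B'.$$
By induction on $C$, $B\in C^{\mathcal G_i}$ implies $\mathcal T_i\models B\sqsubseteq C$. The converse holds because $B\in B^{\mathcal G_i}$ and, by the normal form, $\mathcal G_i\models\mathcal T_i$.

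Let $\mathcal G$ be the disjoint union of the $\mathcal G_i$, and let $g_i$ be the element $B_i$ of $\mathcal G_i$. Condition 1 of Def. 4 now reads $g_i\in C_i^{\mathcal G}$. Call a tuple $(D_1,\dots,D_k,D_*)$ of $\Sigma$-concepts *admissible* if (S) holds for some $\Sigma$-concepts $C_i$ with $g_i\in C_i^{\mathcal G}$.

**Frames.** In a countermodel for (S), each element must satisfy $D_i$ or refute some $\Sigma$-concept true at $g_i$. We mark the first case by a fresh name $P_i$, and certify the second by a finite rank. Put $N=N_{\mathcal U}\cup\{P_1,\dots,P_k\}$. A *test* is a pair $(r,y)$ of a role $r\in\Sigma$ and an element $y$ of $\mathcal G$. Let $\ell$ be $|N|$ times the number of tests.

A *profile* $p$ consists of a set $\lambda_p\subseteq N$ and a map $\rho_p$ from tests to $\{0,\dots,\ell,\infty\}$. A finite value $\rho_p(r,y)$ is a promise that every $r$-successor refutes some $\Sigma$-concept true at $y$. With $\min\emptyset=\infty$, define
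$$\hat\rho_p(y)=\begin{cases}0&\text{if }y\in A^{\mathcal G}\text{ for some }A\in\Sigma\setminus\lambda_p,\\ \min\{\rho_p(r,z)\mid r\in\Sigma,\ (y,z)\in r^{\mathcal G}\}&\text{otherwise.}\end{cases}$$
For a role $r$ of $\mathcal U$ or $\Sigma$, write $p\to_r q$ if

- **(E1)** $B\in\lambda_p$ whenever $\exists r.A\sqsubseteq B$ is in $\mathcal U$ and $A\in\lambda_q$, and
- **(E2)** $\hat\rho_q(y)\le\rho_p(r,y)$ for all $y$, provided $r\in\Sigma$.

Write $p\Rightarrow_r q$ if, in addition, the inequality in (E2) is strict whenever $\rho_p(r,y)$ is finite.

**Definition 8 (Frame).** A *frame* $f$ assigns a profile $f(A)$ to each $A\in N$. A profile $q$ is *valid* for $f$ if

- **(V1)** $\lambda_q$ is closed under the CIs $A_1\sqcap\dots\sqcap A_m\sqsubseteq B$ of $\mathcal U$;
- **(V2)** for each $A\in\lambda_q$, we have $\lambda_{f(A)}\subseteq\lambda_q$ and $\rho_{f(A)}\le\rho_q$ pointwise;
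- **(V3)** for $1\le i\le k$, $\hat\rho_q(g_i)=\infty$ implies $P_i\in\lambda_q$.

The interpretation $\mathcal M_f$ has as elements the valid profiles $q$, labeled by $\lambda_q$ and linked by the relations $\to_r$. For each $A\in N$ it has a further element $o_A$, labeled by $\lambda_{f(A)}$, with an $r$-edge to each valid $q$ such that $f(A)\Rightarrow_r q$.

**Theorem 9.** *A tuple $(D_1,\dots,D_k,D_*)$ is admissible iff there is a frame $f$ such that*

- **(F1)** *$o_A\in(\exists r.B)^{\mathcal M_f}$ for each $A\sqsubseteq\exists r.B$ in $\mathcal U$;*
- **(F2)** *$o_{P_i}\in D_i^{\mathcal M_f}$ for $1\le i\le k$;*
- **(F3)** *$q\in D_*^{\mathcal M_f}$ for some valid $q$ with $\hat\rho_q(g_*)<\infty$.*

The proof is in App. C. Its idea is that a rank need not decrease while we descend inside a concept $D_i$, since that descent is finite. It must decrease only when a CI creates new successors. There are polynomially many such CIs, so polynomially many ranks suffice however deep the $D_i$ are.

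**Example 10.** Let $\mathcal U=\{A\sqsubseteq\exists r.A\}$ with $A,r\in\Sigma$. Suppose that, over $\Sigma$, the element $g_*$ is unlabeled and its only edge is an $r$-loop. Then $A$ entails every $\Sigma$-concept true at $g_*$, so no tuple with $D_*=A$ is admissible. Frames detect this. By (F3) and (V2), $c=\rho_{f(A)}(r,g_*)$ would be finite. Then (F1) gives a valid $q$ with $A\in\lambda_q$ and $\rho_q(r,g_*)<c$, contradicting (V2).

**Decision Procedure.** For a fixed frame, the conditions on the different $D_i$ are independent. We check them by the following computation, proved in App. A.2.

**Lemma 11.** *Fix $\mathcal T_i$ and a finite interpretation $\mathcal M$. For an element $e$ and $B\in N_{\mathcal T}\cup\{\top\}$, let $t_j(e,B)$ be the set of $A\in N_{\mathcal T}$ such that $\mathcal T_i\models B\sqcap D\sqsubseteq A$ for some $\Sigma$-concept $D$ of depth at most $j$ with $e\in D^{\mathcal M}$. Put $t_{-1}(e,B)=\emptyset$.*

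*For $j\ge0$, the set $t_j(e,B)$ consists of the names that follow under $\mathcal T_i$ from the conjunction of*

- *$B$ and the $\Sigma$-names true at $e$, and*
- *all $A'$ such that $\exists r.A\sqsubseteq A'$ is in $\mathcal T_i$, $r\in\Sigma$, and $A\in t_{j-1}(e',\top)$ for some $r$-successor $e'$ of $e$.*

**Theorem 12.** *Deciding $\mathcal T\preceq_\Sigma\mathcal U$ is in ExpTime. It is in PSpace if $\mathcal T$ is layered.*

*Proof.* Let $h=|N_{\mathcal T}|$ in the layered case. In the general case let $h=\infty$ and $t_\infty=\bigcup_jt_j$. By Theorems 6 and 9, $\mathcal T\not\preceq_\Sigma\mathcal U$ iff there are a skeleton and a frame $f$ satisfying (F1) such that, in $\mathcal M_f$,

- $A_i\in t_h(o_{P_i},B_i)$, computed for $\mathcal T_i$, for $1\le i\le k$, and
- $B_*\in t_h(q,\top)$, computed for $\mathcal T_*$, for some valid $q$ with $\hat\rho_q(g_*)<\infty$.

Skeletons, $\mathcal G$, profiles and frames have polynomial size. Validity and the edges of $\mathcal M_f$ are decidable in polynomial time. We enumerate all skeletons and frames. Each $\mathcal M_f$ has exponential size, so the increasing iteration of Lemma 11 stabilizes in exponential time.

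In the layered case we do not store $\mathcal M_f$. We check (F1) by enumerating profiles, and evaluate $t_h$ recursively, enumerating successors in each call. The recursion has depth $h+1$ and each call uses polynomial space. ∎

Together with Lemma 3 and Corollary 7, this proves the upper bounds of Theorem 2.

## 5 Lower Bounds

A terminology cannot state arbitrary CIs. With hidden roles, however, it can test whether a hypothesis entails them, as $\mathcal T_{\mathrm m}$ does. We use this to simulate alternating Turing machines.

A configuration is a word $w$ of length $n$ in which one symbol also carries the state. If $w$ is not accepting, an existential bit $c$ and then a universal bit $b$ determine the next configuration $w^{c,b}$. Its $j$-th symbol depends only on $c$, $b$ and the symbols of $w$ at positions $j-1,j,j+1$. The *winning* configurations form the least set that contains the accepting ones and contains $w$ whenever it contains $w^{c,0}$ and $w^{c,1}$ for some $c$. Deciding whether a given initial configuration is winning is ExpTime-hard. It is PSpace-hard under the promise that, if it wins, it wins within $n$ rounds [3].

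For $1\le j\le n$, the name $Y_{j,a}$ says that position $j$ holds the symbol $a$. The names $Y_{0,c}$ record the existential bit. Let $\mathcal K=\{F_i\sqsubseteq F'_i\mid1\le i\le m\}$ consist of the following CIs, for $b,c\in\{0,1\}$ and $1\le j\le n$:

- **(K1)** $\mathsf{Goal}\sqsubseteq\mathsf{Leaf}$ and $\mathsf{Start}\sqcap\mathsf{Leaf}\sqsubseteq\mathsf{Err}$;
- **(K2)** $\mathsf{Leaf}\sqsubseteq\exists r_b.\mathsf{Leaf}$ and $\exists r_b.\mathsf{Err}\sqsubseteq\mathsf{Err}$;
- **(K3)** $\mathsf{Start}\sqcap Y_{j,a}\sqsubseteq\mathsf{Err}$, if $a$ is not the $j$-th initial symbol;
- **(K4)** $Y_{j,a}\sqcap\exists r_b.\mathsf{Leaf}\sqsubseteq\mathsf{Err}$, if $a$ carries a non-accepting state;
- **(K5)** $Y_{0,c}\sqcap Y_{j-1,a_1}\sqcap Y_{j,a_2}\sqcap Y_{j+1,a_3}\sqcap\exists r_b.Y_{j,a}\sqsubseteq\mathsf{Err}$, if $a$ is not the symbol dictated by $a_1,a_2,a_3,c,b$. At the ends of the tape, the missing neighbor is omitted.

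Let $\Sigma$ contain the names of $\mathcal K$, all $Y_{j,a}$, and a new name $\mathsf{Probe}$. The terminology $\mathcal U$ is
$$\begin{aligned}
&Y_{j,a}\sqsubseteq\mathsf{Set}_j\ \ (0\le j\le n),\qquad\mathsf{Leaf}\sqsubseteq\mathsf{Tree},\qquad\mathsf{Err}\sqsubseteq W,\\
&\mathsf{Tree}\equiv\mathsf{Set}_0\sqcap\dots\sqcap\mathsf{Set}_n\sqcap\exists r_0.\mathsf{Tree}\sqcap\exists r_1.\mathsf{Tree},\\
&\mathsf{Probe}\sqsubseteq\exists s_1.F_1\sqcap\dots\sqcap\exists s_m.F_m,\\
&\mathsf{Pass}\equiv\exists s_1.F'_1\sqcap\dots\sqcap\exists s_m.F'_m,\\
&\mathsf{Goal}\equiv\mathsf{Start}\sqcap\mathsf{Tree}\sqcap\mathsf{Pass}\sqcap W.
\end{aligned}$$
Finally, let $\mathcal T=\mathcal U\cup\{\mathsf{Start}\sqsubseteq W\}$, which is again a terminology.

**Lemma 13.** *If the initial configuration is winning, then $\mathcal T\not\preceq_\Sigma\mathcal U$. Otherwise $\mathcal T$ is a variant of $\mathcal U$.*

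Since $\mathcal U\subseteq\mathcal T$, this gives ExpTime-hardness of both problems in Theorem 2. App. D proves the lemma and its versions for PSpace and coNP, which completes the proof of Theorem 2. It also proves the following.

**Theorem 14.** *Deciding whether a general $\mathcal{EL}$ TBox is safe for a signature is ExpTime-complete.*

## 6 ABoxes and Conjunctive Queries

An *ABox* is a finite set of assertions $C(a)$ and $r(a,b)$. A *query* is a Boolean conjunctive query that may mention individuals. Write $\mathcal T\preceq^{\mathrm q}_\Sigma\mathcal U$ if $\mathcal T\cup\mathcal H\cup\mathcal A\models Q$ implies $\mathcal U\cup\mathcal H\cup\mathcal A\models Q$ for all TBoxes $\mathcal H$, ABoxes $\mathcal A$ and queries $Q$ over visible names.

Let $Z$ be a fresh concept name. For a signature $\Omega$, put
$$\mathcal Z_\Omega=\{Z\sqsubseteq A\mid A\in\Omega\}\cup\{Z\sqsubseteq\exists r.Z,\ \exists r.Z\sqsubseteq Z\mid r\in\Omega\}.$$
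These CIs make $Z$ behave like $\bot$.

**Theorem 15.** *Let $\Omega$ consist of $\Sigma$ and the names of $\mathcal T\cup\mathcal U$. Then*
$$\mathcal T\preceq^{\mathrm q}_\Sigma\mathcal U\quad\text{iff}\quad\mathcal T\cup\mathcal Z_\Omega\preceq_{\Sigma\cup\{Z\}}\mathcal U\cup\mathcal Z_\Omega.$$
*Moreover, Theorem 2 holds with $\preceq^{\mathrm q}_\Sigma$ in place of $\preceq_\Sigma$.*

The proof is in App. E.

## 7 Conclusion

We have determined the complexity of deciding whether two $\mathcal{EL}$ TBoxes have the same hypotheses for all observations, both for CIs and for conjunctive queries. As a consequence, a subset-minimal $\Sigma$-module of $\mathcal T$ can be computed exactly, by trying to delete each axiom once. For terminologies, the replacement property turns a polynomial comparison problem into a PSpace- or ExpTime-complete one.

We have not treated role inclusions and range restrictions, so the upper bound for $\mathcal{ELH}^r$ asked for in [8] remains open. Our procedure is also unoptimized. A practical version would have to generate skeletons and frames on demand.

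## References

1. F. Baader, S. Brandt, C. Lutz. Pushing the $\mathcal{EL}$ envelope. IJCAI 2005.
2. E. Botoeva, B. Konev, C. Lutz, V. Ryzhikov, F. Wolter, M. Zakharyaschev. Inseparability and conservative extensions of description logic ontologies: a survey. Reasoning Web 2016. arXiv:1804.07805.
3. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. J. ACM 28(1), 1981.
4. B. Cuenca Grau, I. Horrocks, Y. Kazakov, U. Sattler. Modular reuse of ontologies: theory and practice. JAIR 31, 2008.
5. M. Grosser, C. Lutz. Fitting Horn DL ontologies to ABox and query examples: a tale of simulation quantifiers and finite models. arXiv:2604.26976, 2026.
6. F. Haifani, P. Koopmann, S. Tourret, C. Weidenbach. Connection-minimal abduction in $\mathcal{EL}$ via translation to FOL. Technical report, arXiv:2205.08449, 2022.
7. K. Inoue, C. Sakama. Equivalence in abductive logic. IJCAI 2005.
8. B. Konev, M. Ludwig, D. Walther, F. Wolter. The logical difference for the lightweight description logic $\mathcal{EL}$. JAIR 44, 2012. arXiv:1401.5850.
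9. B. Konev, C. Lutz, D. Walther, F. Wolter. Formal properties of modularisation. In: Modular Ontologies, LNCS 5445, 2009.
10. R. Kontchakov, F. Wolter, M. Zakharyaschev. Logic-based ontology comparison and module extraction, with an application to DL-Lite. Artif. Intell. 174(15), 2010.
11. P. Koopmann. Signature-based abduction with fresh individuals and complex concepts for description logics. IJCAI 2021. arXiv:2105.00274.
12. C. Lutz, R. Piro, F. Wolter. Description logic TBoxes: model-theoretic characterizations and rewritability. IJCAI 2011. arXiv:1104.2844.
13. C. Lutz, F. Wolter. Deciding inseparability and conservative extensions in the description logic $\mathcal{EL}$. J. Symb. Comput. 45(2), 2010.
14. R. Streett, E. A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. Inf. Comput. 81(3), 1989.

## A Auxiliary Results

### A.1 Normalization

*Proof of Lemma 3.* For the normal form, introduce a fresh name for each non-atomic subconcept, including $\top$. Define it in terms of the names of the immediate subconcepts, and replace each original CI by the CI between the corresponding names.

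For an acyclic terminology, first replace each $A\sqsubseteq C$ by $A\equiv A'\sqcap C$ with $A'$ fresh. After naming subconcepts, we have an acyclic variant $\mathcal T$ whose axioms are of the forms $A\equiv B_1\sqcap\dots\sqcap B_m$ and $A\equiv\exists r.B$. Take fresh duplicates $A^\downarrow,A^\uparrow$ of each $A\in N_{\mathcal T}$. Let $\mathcal T'$ consist of

- $A^\downarrow\sqsubseteq A^\uparrow$ for each $A$;
- $A^\downarrow\sqsubseteq B_i^\downarrow$ for all $i$, and $B_1^\uparrow\sqcap\dots\sqcap B_m^\uparrow\sqsubseteq A^\uparrow$, for each $A\equiv B_1\sqcap\dots\sqcap B_m$;
- $A^\downarrow\sqsubseteq\exists r.B^\downarrow$ and $\exists r.B^\uparrow\sqsubseteq A^\uparrow$ for each $A\equiv\exists r.B$;
- $A\sqsubseteq A^\downarrow$ and $A^\uparrow\sqsubseteq A$ for each $A\in\Sigma$.

Let $\mathrm{lv}(A^\uparrow)$ be the depth of the full expansion of $A$, and give all other names level $0$. This shows that $\mathcal T'$ is layered.

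A model of $\mathcal T$ becomes a model of $\mathcal T'$ by interpreting both duplicates like the original. Conversely, take a model $\mathcal I$ of $\mathcal T'$. Interpret each undefined name $A$ as $A^\downarrow$, and each defined name by its definition. This gives a model $\mathcal J$ of $\mathcal T$. Induction along the definitions shows $(A^\downarrow)^{\mathcal I}\subseteq A^{\mathcal J}\subseteq(A^\uparrow)^{\mathcal I}$. For $A\in\Sigma$, both outer sets equal $A^{\mathcal I}$, so $A$ is unchanged. ∎

### A.2 Computing Entailed Names

*Proof of Lemma 11.* Let $t$ be the set of names that follow from the stated conjunction. For each $A'$ in the second item, take $\exists r.D'$, where $D'$ witnesses $A\in t_{j-1}(e',\top)$. The conjunction of these concepts and the $\Sigma$-names true at $e$ witnesses $t\subseteq t_j(e,B)$.

For the converse, let $D$ be a $\Sigma$-concept of depth at most $j$ that is true at $e$. Define an interpretation like $\mathcal G_i$, but with all concepts as elements. By induction, an element $F$ satisfies $C$ iff $\mathcal T_i\models F\sqsubseteq C$, so this is a model of $\mathcal T_i$. Add a new element $x$ labeled by $t$. Give it an $r$-edge to $F$ for each conjunct $\exists r.F$ of $D$, and an $r$-edge to $B'$ for each $A''\sqsubseteq\exists r.B'$ in $\mathcal T_i$ with $A''\in t$.

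Only the CIs $\exists r.A\sqsubseteq A'$ need checking at $x$. If a successor $F$ of the first kind satisfies $A$, then $A\in t_{j-1}(e',\top)$ for an $r$-successor $e'$ of $e$ satisfying $F$. If a successor $B'$ of the second kind satisfies $A$, then $\mathcal T_i\models A''\sqsubseteq A'$. In both cases $A'\in t$.

We thus have a model of $\mathcal T_i$ in which $x$ satisfies $B\sqcap D$. Every name that follows from $B\sqcap D$ is therefore in $t$. ∎

## B Construction of Chains

**Lemma 16.** *Let $h=\infty$, or let $\mathcal T$ be layered and $h=|N_{\mathcal T}|$. Let $\mathcal T'\supseteq\mathcal T$ be a TBox and $\mathcal I$ a finite interpretation. Suppose the following hold for all $A,B\in N_{\mathcal T}$ and all $\Sigma$-concepts $C,D$ with $D$ of depth at most $h$:*

- **(C1)** *if $\mathcal T'\models B\sqsubseteq C$, $\mathcal I\models C\sqsubseteq D$ and $\mathcal T'\models B\sqcap D\sqsubseteq A$, then $\mathcal T'\models B\sqsubseteq A$;*
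- **(C2)** *if $\mathcal T'\models D\sqsubseteq B$ and $\mathcal T'\models B\sqsubseteq C$, then $\mathcal I\models D\sqsubseteq C$.*

*Then some model $\mathcal J$ of $\mathcal T$ satisfies exactly the same CIs over visible names as $\mathcal I$.*

*Proof.* If $h=\infty$, put $\mathrm{lv}(A)=\infty$ for all $A$.

For $B\in N_{\mathcal T}$, the $\Sigma$-concepts that subsume $B$ under $\mathcal T'$ are closed under conjunction. As $\mathcal I$ is finite, one of them, $C_B$, has an extension in $\mathcal I$ that is contained in those of all the others.

The elements of $\mathcal J$ are the names $B\in N_{\mathcal T}$ and the sets $S\subseteq\Delta^{\mathcal I}$. Each element $e$ has a *shadow* $\sigma(e)\subseteq\Delta^{\mathcal I}$ and a label $t(e)\subseteq N_{\mathcal T}$:

- $\sigma(B)=C_B^{\mathcal I}$, and $A\in t(B)$ iff $\mathcal T'\models B\sqsubseteq A$.
- $\sigma(S)=S$, and $A\in t(S)$ iff there is a $\Sigma$-concept $D$ of depth at most $\mathrm{lv}(A)$ with $S\subseteq D^{\mathcal I}$ and $\mathcal T'\models D\sqsubseteq A$. We call $D$ a *witness*.

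A name $A\in N_{\mathcal T}$ holds at $e$ iff $A\in t(e)$. Any other concept name $A$ holds at $e$ iff $\sigma(e)\subseteq A^{\mathcal I}$. There are two kinds of $r$-edges:

- $(e,S)$, if $r$ is visible and each member of $\sigma(e)$ has an $r$-successor in $S$;
- $(e,B)$, if $A\sqsubseteq\exists r.B$ is in $\mathcal T$ for some $A\in t(e)$.

We record three facts.

**(a)** *If $A\in t(e)$, then $\sigma(e)\subseteq C_A^{\mathcal I}$.* For $e=B$, this holds because $C_A$ subsumes $B$. For $e=S$, it follows from (C2).

**(b)** *For $A\in\Sigma$, we have $A\in t(e)$ iff $\sigma(e)\subseteq A^{\mathcal I}$.* The forward direction follows from (a) and $C_A^{\mathcal I}\subseteq A^{\mathcal I}$. Conversely, for $e=S$ use the witness $A$. For $e=B$ apply (C1) with $C=C_B$ and $D=A$.

**(c)** *If $A\in\Sigma$, $S\subseteq D^{\mathcal I}$ and $\mathcal T'\models D\sqsubseteq A$ for a $\Sigma$-concept $D$ of depth at most $h$, then $A\in t(S)$.* Indeed, (C2) with $B=C=A$ gives $S\subseteq A^{\mathcal I}$, and (b) applies.

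*Visible concepts.* We show by induction that, for all concepts $C$ over visible names,
$$e\in C^{\mathcal J}\iff\sigma(e)\subseteq C^{\mathcal I}.$$
Names are covered by (b) and the definition. The cases $\top$ and $\sqcap$ are immediate. If $\sigma(e)\subseteq(\exists r.C)^{\mathcal I}$, then the set $C^{\mathcal I}$ is an $r$-successor of $e$ that satisfies $C$.

Conversely, let $e'$ be an $r$-successor of $e$ with $\sigma(e')\subseteq C^{\mathcal I}$. If $e'$ is a set, then $\sigma(e)\subseteq(\exists r.C)^{\mathcal I}$ by the definition of edges. Otherwise $e'=B$, and $A\sqsubseteq\exists r.B$ is in $\mathcal T$ for some $A\in t(e)$. The role $r$ is visible and occurs in $\mathcal T$, so $r\in\Sigma$. Hence $\exists r.C_B$ is a $\Sigma$-concept subsuming $A$, and (a) gives
$$\sigma(e)\subseteq C_A^{\mathcal I}\subseteq(\exists r.C_B)^{\mathcal I}\subseteq(\exists r.C)^{\mathcal I}.$$
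Since every subset of $\Delta^{\mathcal I}$ is a shadow, $\mathcal I$ and $\mathcal J$ satisfy the same visible CIs.

*$\mathcal J$ is a model of $\mathcal T$.* The CIs $A\sqsubseteq\exists r.B$ hold because $B\in t(B)$.

A CI $A_1\sqcap\dots\sqcap A_m\sqsubseteq A'$ clearly holds at names. At a set $S$, conjoin the witnesses for the $A_i$. If $A'\notin\Sigma$, the result has depth at most $\mathrm{lv}(A')$ and is a witness for $A'$. If $A'\in\Sigma$, apply (c).

Finally, consider $\exists r.A\sqsubseteq A'$ and an $r$-edge $(e,e')$ with $A\in t(e')$.

- Suppose $e'=B$, where $A''\sqsubseteq\exists r.B$ is in $\mathcal T$ and $A''\in t(e)$. Then $\mathcal T'\models A''\sqsubseteq A'$. Also $\mathrm{lv}(A'')\le\mathrm{lv}(A')$, since either $\mathrm{lv}(A'')=0$ or all levels are $\infty$. Thus $A'\in t(e)$, whether $e$ is a name or a set.
- Suppose $e'$ is a set, and let $D$ be a witness for $A$. Then $r\in\Sigma$, $\sigma(e)\subseteq(\exists r.D)^{\mathcal I}$ and $\mathcal T'\models\exists r.D\sqsubseteq A'$. The depth of $\exists r.D$ is at most $\mathrm{lv}(A)+1\le h$. If $e$ is a name $B$, then (C1) with $C_B$ and $\exists r.D$ gives $A'\in t(e)$. If $e$ is a set, then $\exists r.D$ is a witness when $A'\notin\Sigma$, and (c) applies when $A'\in\Sigma$. ∎

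*Proof of Theorem 6.* Given a separating chain, put $\mathcal H=\{C_i\sqsubseteq D_i\mid1\le i\le k\}$. By induction on $i$, $\mathcal T\cup\mathcal H\models B_i\sqsubseteq A_i$. So $\mathcal T\cup\mathcal H$ entails $\mathcal T_*$, and hence $D_*\sqsubseteq C_*$. With (S), this gives $\mathcal T\not\preceq_\Sigma\mathcal U$.

Conversely, let $\mathcal H$ and $\alpha$ witness $\mathcal T\not\preceq_\Sigma\mathcal U$. Take a finite model $\mathcal I$ of $\mathcal U\cup\mathcal H$ that violates $\alpha$. Let $h=|N_{\mathcal T}|$ if $\mathcal T$ is layered, and $h=\infty$ otherwise.

Start with $\mathcal T'=\mathcal T$. While (C1) fails, record the offending $B,A,C,D$ as the next $B_i,A_i,C_i,D_i$, and add $B\sqsubseteq A$ to $\mathcal T'$. No CI is added twice, so this stops after at most $|N_{\mathcal T}|^2$ steps.

If (C2) now held, Lemma 16 would give a model of $\mathcal T\cup\mathcal H$ violating $\alpha$, which is impossible. So (C2) fails, and we take the offending $B,C,D$ as $B_*,C_*,D_*$. This is a chain within the depth bound, and $\mathcal I$ witnesses (S). ∎

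## C Correctness of Frames

We prove the two directions of Theorem 9.

### C.1 From a Frame to a Countermodel

Let $f$ satisfy (F1)–(F3), and let $m$ bound the depths of $D_1,\dots,D_k,D_*$. Define a finite interpretation $\mathcal I$ whose elements are the pairs $(q,j)$ with $q$ valid and $0\le j\le m$. The element $(q,j)$ is labeled by $\lambda_q$, and its $r$-successors are

1. the pairs $(q',j-1)$ with $q\to_r q'$, if $j>0$;
2. the pairs $(q',m)$ with $f(A)\Rightarrow_r q'$ for some $A\in\lambda_q$.

By induction, using edges of the first kind, every concept of depth at most $j$ that holds at $q$ in $\mathcal M_f$ holds at $(q,j)$ in $\mathcal I$. By (V2) and edges of the second kind, it follows that $\mathcal I\models A\sqsubseteq F$ whenever $F$ has depth at most $m+1$ and holds at $o_A$. So (F1) gives the CIs $A\sqsubseteq\exists r.B$ of $\mathcal U$, and (F2) gives $\mathcal I\models P_i\sqsubseteq D_i$.

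The role-free CIs of $\mathcal U$ hold by (V1). The CIs $\exists r.A\sqsubseteq B$ hold by (E1), together with (V2) for edges of the second kind. Thus $\mathcal I\models\mathcal U$.

**Claim.** *If $\hat\rho_q(y)<\infty$, then some $\Sigma$-concept holds at $y$ in $\mathcal G$ and fails at $(q,j)$ in $\mathcal I$.*

We use lexicographic induction on $(\hat\rho_q(y),j)$. If a $\Sigma$-name true at $y$ is missing from $\lambda_q$, take that name. Otherwise there are $r\in\Sigma$ and $(y,z)\in r^{\mathcal G}$ with $\rho_q(r,z)=\hat\rho_q(y)$. Let $(q',j')$ be an $r$-successor of $(q,j)$. For the first kind, $\hat\rho_{q'}(z)\le\hat\rho_q(y)$ and $j'<j$. For the second kind, $\rho_{f(A)}(r,z)$ is finite by (V2), and so
$$\hat\rho_{q'}(z)<\rho_{f(A)}(r,z)\le\rho_q(r,z)=\hat\rho_q(y).$$
In both cases, induction gives a $\Sigma$-concept true at $z$ and false at $(q',j')$. Let $C$ be the conjunction of these finitely many concepts. Then $\exists r.C$ proves the claim.

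For $i\in\{1,\dots,k,*\}$, apply the claim with $y=g_i$ to all $(q,j)$ with $\hat\rho_q(g_i)<\infty$, and let $C_i$ be the conjunction of the resulting concepts. Then $g_i\in C_i^{\mathcal G}$. For $i\le k$, (V3) gives $C_i^{\mathcal I}\subseteq P_i^{\mathcal I}\subseteq D_i^{\mathcal I}$. For the profile $q$ of (F3), the element $(q,m)$ satisfies $D_*$ but not $C_*$. Hence $\mathcal I$ witnesses (S). ∎

### C.2 From a Non-Entailment to a Frame

Let the concepts $C_i$ witness admissibility, and put
$$\mathcal U'=\mathcal U\cup\{C_i\sqsubseteq P_i,\ P_i\sqsubseteq D_i\mid1\le i\le k\}.$$
The $P_i$ are fresh, so $\mathcal U'\not\models D_*\sqsubseteq C_*$. Below, $F$ and $F'$ range over $\Sigma$-concepts and names in $N$.

Let $\lambda(F)=\{A\in N\mid\mathcal U'\models F\sqsubseteq A\}$. For $A\in N_{\mathcal U}$, let $X_A$ be the set of concepts $\exists r.B$ with $A\sqsubseteq\exists r.B$ in $\mathcal U$. Let $X_{P_i}$ be the set of existential conjuncts of $D_i$. Let $\mathrm{ex}(F)$ consist of the existential conjuncts of $F$ and the members of all $X_A$ with $A\in\lambda(F)$. Under $\mathcal U'$, $A$ entails each member of $X_A$, and $F$ entails each member of $\mathrm{ex}(F)$.

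Let $\delta(F,y)$ be the least depth of a $\Sigma$-concept $C$ with $y\in C^{\mathcal G}$ and $\mathcal U'\not\models F\sqsubseteq C$, or $\infty$ if there is none. For a finite set $X$ of existential restrictions and a test $(r,y)$, put
$$\mu(X,r,y)=\max\{\delta(F',y)+1\mid\exists r.F'\in X\},\qquad\max\emptyset=0.$$
These numbers may be large, so we compress them. Let $V$ be the set of finite values $\mu(X_A,r,y)$, over all $A\in N$ and all tests. Then $|V|\le\ell$. Define the monotone map
$$\mathrm{rk}(x)=|\{v\in V\mid v\le x\}|\ \text{ for finite }x,\qquad\mathrm{rk}(\infty)=\infty.$$
Define the frame $f$, and a profile $p(F)$ for each $F$, by
$$\begin{aligned}\lambda_{f(A)}&=\lambda(A),&\rho_{f(A)}(r,y)&=\mathrm{rk}(\mu(X_A,r,y)),\\ \lambda_{p(F)}&=\lambda(F),&\rho_{p(F)}(r,y)&=\mathrm{rk}(\mu(\mathrm{ex}(F),r,y)).\end{aligned}$$

We first show
$$\hat\rho_{p(F)}(y)\le\mathrm{rk}(\delta(F,y)).\tag{1}$$
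We may assume that $\delta(F,y)$ is finite and that $\lambda(F)$ contains all $\Sigma$-names true at $y$. A concept attaining $\delta(F,y)$ then has a conjunct $\exists r.C'$ that $F$ does not entail. Choose $(y,z)\in r^{\mathcal G}$ such that $z$ satisfies $C'$. No $F'$ with $\exists r.F'\in\mathrm{ex}(F)$ entails $C'$. Hence $\mu(\mathrm{ex}(F),r,z)\le\delta(F,y)$, which gives (1).

*Each $p(F)$ is valid.* Condition (V1) is clear. If $A\in\lambda(F)$, then $\lambda(A)\subseteq\lambda(F)$ and $X_A\subseteq\mathrm{ex}(F)$, which gives (V2). If $\hat\rho_{p(F)}(g_i)=\infty$, then $\delta(F,g_i)=\infty$ by (1). So $F$ entails $C_i$ and hence $P_i$, which gives (V3).

*If $\exists r.F'$ is a conjunct of $F$, then $p(F)\to_r p(F')$.* Condition (E1) holds because $F$ entails $\exists r.F'$. Condition (E2) follows from (1) and $\delta(F',y)\le\mu(\mathrm{ex}(F),r,y)$. By induction on $F$, we obtain $p(F)\in F^{\mathcal M_f}$.

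*If $\exists r.F'\in X_A$, then $f(A)\Rightarrow_r p(F')$.* Conditions (E1) and (E2) follow in the same way. If $v=\mu(X_A,r,y)$ is finite, then $v\in V$ and $\delta(F',y)<v$. Therefore
$$\hat\rho_{p(F')}(y)\le\mathrm{rk}(\delta(F',y))<\mathrm{rk}(v)=\rho_{f(A)}(r,y).$$

So $o_A$ satisfies every member of $X_A$. This gives (F1). It also gives (F2), since the names among the conjuncts of $D_i$ are in $\lambda(P_i)$. Finally, $C_*$ shows that $\delta(D_*,g_*)$ is finite. By (1), the profile $p(D_*)$ satisfies (F3). ∎

## D Hardness

*Proof of Lemma 13.* Suppose first that the initial configuration is winning. Take a finite winning strategy tree, with edges $r_0,r_1$ for the universal bit. Label each node with the names $Y_{j,a}$ for its configuration and existential bit, using bit $0$ at accepting nodes. Give each accepting node an $r_0$- and an $r_1$-child labeled only by $\mathsf{Leaf}$. Let $D$ be the concept that describes this tree, and let $\alpha$ be
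$$\mathsf{Probe}\sqcap\mathsf{Start}\sqcap D\sqsubseteq\mathsf{Goal}.$$
The TBox $\mathcal T\cup\mathcal K$ entails $\mathsf{Probe}\sqsubseteq\mathsf{Pass}$, $D\sqsubseteq\mathsf{Tree}$ and $\mathsf{Start}\sqsubseteq W$, and hence $\alpha$.

For a countermodel, take the same tree. Add $r_0$- and $r_1$-loops at the $\mathsf{Leaf}$ nodes, and put the root into $\mathsf{Start}$ and $\mathsf{Probe}$. Add a separate element $\omega$ that satisfies all concept names and has a loop for every role. Let $\mathsf{Tree}$, $\mathsf{Pass}$ and all $\mathsf{Set}_j$ hold everywhere, and give every element an $s_i$-edge to $\omega$ for all $i$. The names $\mathsf{Err}$, $W$ and $\mathsf{Goal}$ hold only at $\omega$. This is a model of $\mathcal U\cup\mathcal K$ that violates $\alpha$.

Now suppose that the initial configuration is not winning, and let $\mathcal I$ be a model of $\mathcal U$ with domain $\Delta$. We turn it into a model of $\mathcal T$ by changing hidden names. In both cases below, $W$ is reinterpreted as $\Delta$.

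*Case 1: some element $e$ satisfies $F_i$ but not $F'_i$, for some $i$.* Keep only the $s_i$-edges that start in $\mathsf{Goal}^{\mathcal I}$, and add an $s_i$-edge from every element to $e$. Reinterpret $\mathsf{Pass}$ as $\mathsf{Goal}^{\mathcal I}$. The axiom for $\mathsf{Probe}$ still holds. The definition of $\mathsf{Pass}$ holds because the elements of $\mathsf{Goal}^{\mathcal I}\subseteq\mathsf{Pass}^{\mathcal I}$ keep all their edges, while no other element has an $s_i$-successor in $F'_i$. The definition of $\mathsf{Goal}$ holds because $\mathsf{Goal}^{\mathcal I}\subseteq(\mathsf{Start}\sqcap\mathsf{Tree})^{\mathcal I}$. The remaining axioms are immediate.

*Case 2: $\mathcal I\models\mathcal K$.* Reinterpret $\mathsf{Set}_j$ as $\mathsf{Leaf}^{\mathcal I}\cup\bigcup_aY_{j,a}^{\mathcal I}$, which is a subset of its old extension. Let $S_0=\mathsf{Leaf}^{\mathcal I}$. Let $S_{i+1}$ consist of the elements that are in all the new $\mathsf{Set}_j$ and have an $r_0$- and an $r_1$-successor in $S_i$. By (K2), $S_0\subseteq S_1$, so the sequence increases. Its union $S$ satisfies the definition of $\mathsf{Tree}$, and $\mathsf{Leaf}^{\mathcal I}\subseteq S\subseteq\mathsf{Tree}^{\mathcal I}$. Reinterpret $\mathsf{Tree}$ as $S$. We claim that
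$$\mathsf{Start}^{\mathcal I}\cap S\subseteq\mathsf{Err}^{\mathcal I}.\tag{2}$$

An element of $S$ outside $\mathsf{Leaf}$ satisfies some $Y_{j,a}$ for every $j$. Say that it *carries* a configuration $w$ if it satisfies $Y_{j,w_j}$ for $1\le j\le n$. We show by induction on $i$ that, if $d\in S_i$ is outside $\mathsf{Leaf}$ and $\mathsf{Err}$ and carries $w$, then $w$ is winning.

The case $i=0$ is vacuous, and accepting $w$ are winning. Otherwise, pick $c$ with $d\in Y_{0,c}^{\mathcal I}$, and for each $b$ an $r_b$-successor $d_b\in S_{i-1}$. By (K4) and (K2), $d_b$ is outside $\mathsf{Leaf}$ and $\mathsf{Err}$. By (K5), it carries $w^{c,b}$. So both configurations $w^{c,b}$ are winning, and hence so is $w$.

A counterexample to (2) would be outside $\mathsf{Leaf}$ by (K1) and would carry the initial configuration by (K3). This proves (2).

It remains to check the definition of $\mathsf{Goal}$, which now reads $\mathsf{Goal}^{\mathcal I}=\mathsf{Start}^{\mathcal I}\cap S\cap\mathsf{Pass}^{\mathcal I}$. The inclusion from left to right follows from the old definition and $\mathsf{Goal}\sqsubseteq\mathsf{Leaf}$. An element of the right-hand side is in $\mathsf{Tree}^{\mathcal I}$ and, by (2), in $\mathsf{Err}^{\mathcal I}\subseteq W^{\mathcal I}$. It is therefore in $\mathsf{Goal}^{\mathcal I}$. ∎

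**Acyclic Terminologies.** The only cycle in $\mathcal T$ is the definition of $\mathsf{Tree}$. Indeed, the concepts $F'_i$ mention no concept names other than $\mathsf{Leaf}$ and $\mathsf{Err}$, and $\mathsf{Probe}$ occurs on no right-hand side.

Replace $\mathsf{Tree}$ by names $\mathsf{Tree}_0,\dots,\mathsf{Tree}_{n+1}$, with $\mathsf{Tree}_0$ undefined and
$$\mathsf{Tree}_{i+1}\equiv\mathsf{Set}_0\sqcap\dots\sqcap\mathsf{Set}_n\sqcap\exists r_0.\mathsf{Tree}_i\sqcap\exists r_1.\mathsf{Tree}_i,\qquad\mathsf{Leaf}\sqsubseteq\mathsf{Tree}_0\sqcap\dots\sqcap\mathsf{Tree}_{n+1}.$$
Use $\mathsf{Tree}_{n+1}$ in the definition of $\mathsf{Goal}$. A strategy that wins within $n$ rounds gives $\mathcal T\models D\sqsubseteq\mathsf{Tree}_{n+1}$, and in the countermodel all $\mathsf{Tree}_i$ hold everywhere. In Case 2, reinterpret $\mathsf{Tree}_i$ as $S_i$ and use $S_{n+1}$ for $S$. The rest of the proof is unchanged. This gives PSpace-hardness.

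**Signatures without Roles.** Take a CNF formula over $n$ variables, and let $Y_{j,a}$ say that variable $j$ has value $a\in\{0,1\}$. Let $\mathcal K$ consist of (K1) and, for each clause, the CI from the conjunction of the names that falsify it to $\mathsf{Err}$. Define $\Sigma,\mathcal U,\mathcal T$ as before, omitting position $0$ and using $\mathsf{Tree}\equiv\mathsf{Set}_1\sqcap\dots\sqcap\mathsf{Set}_n$. The terminologies are acyclic, and $\Sigma$ has no roles.

A satisfying assignment gives a one-node tree, and the first part of the proof applies to it. If the formula is unsatisfiable, Case 1 is unchanged. In Case 2, let $S$ be the intersection of the new $\mathsf{Set}_j$. Each element of $S$ is in $\mathsf{Leaf}$ or carries an assignment, which falsifies some clause. So (2) holds, and the proof concludes as before. This gives coNP-hardness.

*Proof of Theorem 14.* The upper bound follows from Theorem 12. For hardness, take $\mathcal K$ and $\Sigma$ from Sect. 5. Let $\mathcal T'$ consist of the CIs $Y_{j,a}\sqsubseteq\mathsf{Set}_j$ and $\mathsf{Leaf}\sqsubseteq\mathsf{Tree}$, the right-to-left half of the definition of $\mathsf{Tree}$, and
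$$\mathsf{Start}\sqcap\mathsf{Tree}\sqsubseteq\exists s_1.F_1\sqcap\dots\sqcap\exists s_m.F_m,\qquad\exists s_1.F'_1\sqcap\dots\sqcap\exists s_m.F'_m\sqsubseteq\mathsf{Err}.$$
If the initial configuration is winning, then $\mathcal T'\cup\mathcal K$ entails $\mathsf{Start}\sqcap D\sqsubseteq\mathsf{Err}$. The countermodel above shows that $\mathcal K$ alone does not. So $\mathcal T'$ is not safe.

Otherwise, let $\mathcal I$ be a model of a visible TBox $\mathcal H$ that violates a visible CI $\alpha$. Adding a separate element $\omega$ as above preserves both properties. We extend $\mathcal I$ to a model of $\mathcal T'$.

- If some $e$ violates $F_i\sqsubseteq F'_i$, let $\mathsf{Tree}$ and all $\mathsf{Set}_j$ hold everywhere. Interpret $s_i$ as $\Delta\times\{e\}$ and every other $s_{i'}$ as $\Delta\times\{\omega\}$.
- If $\mathcal I\models\mathcal K$, interpret $\mathsf{Set}_j$ and $\mathsf{Tree}$ as in Case 2, and each $s_i$ as $(\mathsf{Start}^{\mathcal I}\cap S)\times\{\omega\}$. The last CI of $\mathcal T'$ holds by (2), whose proof used only $\mathcal K$.

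Thus $\mathcal T'\cup\mathcal H\not\models\alpha$, and $\mathcal T'$ is safe. ∎

## E Conjunctive Queries

Write $C\sqsubseteq\exists u.D$ for the statement that $D$ is non-empty if $C$ is. We use the following result of Lutz and Wolter [13]. Let $\mathcal X_1,\mathcal X_2$ be $\mathcal{EL}$ TBoxes and $\Gamma$ a signature. Then these two conditions are equivalent:

- For all ABoxes $\mathcal A$ and queries $Q$ over $\Gamma$, $\mathcal X_1\cup\mathcal A\models Q$ implies $\mathcal X_2\cup\mathcal A\models Q$.
- For all $\Gamma$-concepts $C,D$, each of $C\sqsubseteq D$ and $C\sqsubseteq\exists u.D$ follows from $\mathcal X_2$ if it follows from $\mathcal X_1$.

**Lemma 17.** *Let the TBox $\mathcal X$ and the concepts $C,D$ use only names in $\Omega\cup\{Z\}$. Then $\mathcal X\cup\mathcal Z_\Omega\models C\sqsubseteq D$ iff $\mathcal X\models C\sqsubseteq D$ or $\mathcal X\models C\sqsubseteq\exists u.Z$.*

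*Proof.* For "if", only the second alternative needs an argument. Let $d$ satisfy $C$ in a model of $\mathcal X\cup\mathcal Z_\Omega$. The part reachable from $d$ along roles in $\Omega$ is a model of $\mathcal X$, so it contains an element of $Z$. By $\mathcal Z_\Omega$, $d$ is in $Z$ and satisfies every concept over $\Omega\cup\{Z\}$.

For "only if", suppose both alternatives fail. Take a model of $\mathcal X$ that violates $C\sqsubseteq D$, and one in which $C$ is non-empty and $Z$ is empty. In their direct product, the extension of each concept is the product of its two extensions. So the product is a model of $\mathcal X$ that violates $C\sqsubseteq D$. It satisfies $\mathcal Z_\Omega$ because $Z$ is empty. ∎

*Proof of Theorem 15.* Put $\mathcal T^\bullet=\mathcal T\cup\mathcal Z_\Omega$ and $\mathcal U^\bullet=\mathcal U\cup\mathcal Z_\Omega$.

Suppose $\mathcal T\preceq^{\mathrm q}_\Sigma\mathcal U$. By Theorem 6, it suffices to compare $\mathcal T^\bullet$ and $\mathcal U^\bullet$ on $\mathcal H$ and $C\sqsubseteq D$ over $\Sigma\cup\{Z\}$. If $\mathcal T^\bullet\cup\mathcal H\models C\sqsubseteq D$, then $\mathcal T\cup\mathcal H$ satisfies one of the alternatives of Lemma 17. By [13], so does $\mathcal U\cup\mathcal H$. Hence $\mathcal U^\bullet\cup\mathcal H\models C\sqsubseteq D$.

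Conversely, suppose $\mathcal T^\bullet\preceq_{\Sigma\cup\{Z\}}\mathcal U^\bullet$. Let $\mathcal H,C,D$ be over a visible signature $\Gamma$, where we may assume $Z\notin\Gamma$. By [13], there are two cases to consider.

- If $\mathcal T\cup\mathcal H\models C\sqsubseteq D$, then $\mathcal U^\bullet\cup\mathcal H\models C\sqsubseteq D$. Interpreting $Z$ as empty gives $\mathcal U\cup\mathcal H\models C\sqsubseteq D$.
- If $\mathcal T\cup\mathcal H\models C\sqsubseteq\exists u.D$, put $\mathcal H'=\mathcal H\cup\{D\sqsubseteq Z\}\cup\mathcal Z_\Gamma$. Lemma 17 for $\Omega\cup\Gamma$ gives $\mathcal T^\bullet\cup\mathcal H'\models C\sqsubseteq Z$, and so $\mathcal U^\bullet\cup\mathcal H'\models C\sqsubseteq Z$. A model of $\mathcal U\cup\mathcal H$ in which $D$ is empty becomes a model of $\mathcal U^\bullet\cup\mathcal H'$ by making $Z$ empty. Hence $C$ is empty in it, and $\mathcal U\cup\mathcal H\models C\sqsubseteq\exists u.D$.

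This proves the equivalence.

For the upper bounds, first apply Lemma 3, since variants also preserve $\preceq^{\mathrm q}_\Sigma$. The reduction adds no role to $\Sigma$. It also preserves layeredness: give the new names level $0$, and note that $Z$ belongs to the new signature. So Corollary 7 and Theorem 12 apply.

For the lower bounds, each of the three reductions for Theorem 2 produces either two variants or two TBoxes distinguished by a hypothesis and a CI. Variants agree on all visible queries. A CI $C\sqsubseteq\mathsf{Goal}$ is expressed by the ABox $\{C(a)\}$ and the query $\mathsf{Goal}(a)$. ∎
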